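# How Many Patrols Does It Take to Maximize Pristine Forest Area?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the forest protection game of Johnson, Fang, Tambe and Albers, a leader spends a limited patrol budget to keep illegal extractors out of as much forest as possible. Their algorithms need the extractor's benefit and cost functions, and their two baselines that do without them have approximation ratio 0. We determine how far this gap can be closed by a leader who deploys $t$ patrols in succession, sees only how far the extractor trespasses against each, and keeps the best. We assume a convex forest, symmetric patrols, concave benefits, convex costs, and exactly observed best responses.

Scale the forest to inradius 1, and let $N\ge 3$ be its area divided by the budget. We prove that no strategy, even a randomized one, guarantees more than a $(1+o(1))/\ln^{(t)}N$ fraction of the optimal pristine area, as the $t$-fold logarithm $\ln^{(t)}N$ grows. A simple deterministic strategy matches this bound, including the leading constant. The number of rounds therefore has a sharp threshold: $\log^*N-4$ rounds cannot guarantee a millionth of the optimum, $\log^*N$ rounds guarantee a fifth, and $\log^*N+O(\epsilon^{-1/2})$ rounds guarantee $1-\epsilon$. For circular forests, the term $\epsilon^{-1/2}$ is also necessary.

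## Categories and Subject Descriptors

F.2.2 [**Analysis of Algorithms and Problem Complexity**]: Nonnumerical Algorithms and Problems

## General Terms

Algorithms, Economics, Theory

## Keywords

forest protection, Stackelberg game, lower bounds, best-response queries

## 1. INTRODUCTION

An agency guarding a forest against illegal logging knows its map and its budget. It rarely knows what a load of wood is worth to a villager, or what another hour's walk costs him. It can, however, patrol for a season and then see how deep the stumps go. Such experiments are slow, and each must be paid for from one season's budget. We ask how many are needed before the agency can patrol nearly as well as one that knows the villager's payoffs.

**Background.** Albers [2] modeled forest protection as a Stackelberg game. The leader (she) announces a patrol density, and the extractor (he) chooses how far to trespass. Johnson, Fang, Tambe and Albers [11] (see also [10]) gave an optimal *band* patrol, and a *ring* patrol that achieves half the optimal pristine radius. Both are computed from the extractor's payoffs. They also showed that *homogeneous* and *boundary* patrols, which ignore those payoffs, have approximation ratio 0. Later work treats general terrain numerically [3, 5], again with known payoffs. We know of no positive guarantee, and no general lower bound, for this game when the payoffs are unknown.

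Learning from best responses is well studied in finite Stackelberg games [12, 4]. For security games with $n$ targets, $\tilde O(n)$ queries suffice under slope and width assumptions [9]. Our game has a continuum of targets and no bound on slopes. Its optimum may also be a tiny part of the forest, so the leader must first find its scale. Bisection over the possible scales takes about $\log\log N$ rounds. One can do much better, because a graded patrol makes the extractor's stopping point reveal his marginal profit.

Several of our tools have precedents. Hedging equally across scales, and the log-uniform prior that makes this necessary, are standard in online trading and robust pricing [7, 8]. Iterated logarithms arise in learning with few rounds [1] and in the power-tower search for a posted price in [6]. Our second algorithm is inspired by illumination bodies [16], and its rate is the familiar one for approximating convex functions by polygons [13].

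**Contributions.** Write $\Lambda=\ln^{(t)}N$. For every convex forest with symmetric patrols, if $\Lambda\ge10^4$, the best ratio $\alpha_t$ attainable in $t$ rounds satisfies
$$\frac1{\Lambda+\ln\Lambda+5}\ \le\ \alpha_t\ \le\ \frac1{\Lambda-5\ln\Lambda}$$
(Theorems 1 and 3). The case $t=1$ shows that the ratio 0 of the baselines in [11] can be raised to $(1+o(1))/\ln N$ and no further. We also approach the optimal band to within $1-\epsilon$ in $\log^*N+O(\epsilon^{-1/2})$ rounds (Theorem 2), and prove that the dependence on $\epsilon$ is tight for circular forests (Theorem 4). Deterministic strategies that use a bounded number of rings per round need $\Omega(\log\log N)$ rounds for any constant ratio (Proposition 1).

## 2. PROBLEM SETTING

We use the model of [11], in which patrols and payoffs depend only on *depth*, the distance from the forest boundary.

The forest $F$ is a compact convex set in the plane, with inradius 1 and area $|F|$. Let $A(x)$ and $P(x)$ be the area and perimeter of the region of depth at least $x$. By standard convex geometry [15], $P$ is positive, continuous, strictly decreasing and concave on $[0,1)$, and $A(x)=\int_x^1P$. We define $P(1)$ as the limit. For $\lambda,r\in[0,1]$, integrating $\lambda P(1-u)\le P(1-\lambda u)\le P(1-u)$ over $u\in[0,r]$ gives
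$$\lambda^2A(1-r)\le A(1-\lambda r)\le\lambda A(1-r).\tag{1}$$

A *patrol* is a nondecreasing, left-continuous function $\Phi:[0,1]\to[0,\infty)$ with $\Phi(0)=0$. A trip to depth $x$ ends in capture with probability $\min\{1,\Phi(x)\}$. The derivative $\phi$ of $\Phi$ is the patrol density, and a jump of $\Phi$ is a ring. Let $x_u$ be the depth at which $P=u$, with $x_u=1$ for $u\le P(1)$. The patrol's cost is
$$\operatorname{cost}(\Phi)=\int_{[0,1)}P\,d\Phi=\int_0^{P(0)}\Phi(x_u)\,du.\tag{2}$$
The second expression shows that *cost is monotone* under pointwise comparison of patrols. A patrol is *affordable* if it costs at most the budget $E$.

An *instance* consists of a concave cumulative benefit $B$ and a convex cumulative cost $C$. Both are continuous, nondecreasing and zero at 0, and $B(x)>0$ for $x>0$. The extractor maximizes
$$U(x)=(1-\Phi(x))B(x)-C(x).$$
His *trespass distance* $d(\Phi)$ is the least maximizer, which exists by upper semicontinuity. Truncating $\Phi$ at 1 does not change it, since $U(0)=0$. The pristine area is $A(d(\Phi))$ and the pristine radius is $1-d(\Phi)$. Let $OPT$ be the supremum of the pristine area over affordable patrols.

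The net benefit $G=B-C$ is concave. If a patrol $\Psi$ has trespass distance $y$, then $U(z)\le U(y)\le G(y)$, so
$$G(z)-G(y)\le\Psi(z)B(z)\quad\text{for all }z.\tag{3}$$

**Notation.** Let $N=|F|/E$, and assume throughout that $N\ge3$. Within a factor 2, $N$ is the number of budgets needed to seal the boundary. Let $\Lambda_0=N$ and $\Lambda_j=\ln\Lambda_{j-1}$, and let $\log^*N$ be the least $j$ with $\Lambda_j\le1$.

DEFINITION 1. *A $t$-round strategy knows $F$ and $E$, but not the instance. It deploys at most $t$ affordable patrols, adaptively and possibly at random, and observes the trespass distance after each. It is an $\alpha$-approximation if, on every instance, the largest pristine area among its patrols has expectation at least $\alpha\cdot OPT$.*

A final patrol chosen after the experiments counts as one more round.

## 3. PATROL ALLOCATIONS

We use two kinds of allocation.

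- **Inverse-area:** The density at depth $x$ is proportional to $1/A(x)$, over a range of depths. These patrols find the scale of $OPT$.
- **Padded band:** A lower estimate of the optimal band is padded with the unspent budget. These patrols find the band's shape.

### 3.1 Finding the scale

---
**Algorithm 1** Inverse-area patrols$(F,E,t)$

1. $R\leftarrow8N\ln N$, $\ a\leftarrow|F|/R$
2. **repeat** $t$ times:
3. $\quad L\leftarrow1+\ln R$
4. $\quad$ deploy $\phi(z)=E/(L\max\{A(z),a\})$ where $A(z)\le Ra$, and $\phi(z)=0$ elsewhere
5. $\quad$ observe the trespass distance $x$
6. $\quad a\leftarrow\max\{a,A(x)\}$, $\ R\leftarrow1+L$

---

The analysis rests on one observation. The density at the point where the extractor stops is a lower bound on the price, per unit area, of protecting any more forest.

LEMMA 1. *Suppose $\Phi$ has trespass distance $x>0$ and left derivative $q>0$ at $x$. Then $qx\le1$ and $OPT\le A(x)+E/q$.*

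PROOF. For $y<x$, the inequality $U(x)\ge U(y)$ gives
$$G(x)-G(y)\ge\Phi(x)B(x)-\Phi(y)B(y)\ge(\Phi(x)-\Phi(y))B(x).$$
So the left derivative of $G$ at $x$ is at least $qB(x)$. By concavity,
$$G(z)-G(y)\ge qB(x)(z-y)\quad\text{for }0\le y\le z\le x.$$
Taking $y=0$ and $z=x$, and using $G\le B$, gives $qx\le1$.

Now let $\Psi$ be affordable, with trespass distance $y<x$. By (3) and $B(z)\le B(x)$, we have $\Psi(z)\ge q(z-y)$ on $[y,x]$. Thus $\Psi$ dominates the patrol of density $q$ on $[y,x]$, and $E\ge q(A(y)-A(x))$. $\square$

THEOREM 1. *If $\Lambda_t\ge1$, then $t\geq 1$ rounds of Algorithm 1 give a $1/(\Lambda_t+\ln\Lambda_t+5)$-approximation. With $t=\log^*N$ it gives a $1/5$-approximation.*

PROOF. Each patrol costs at most $\frac EL\int_0^{Ra}\frac{dA}{\max\{A,a\}}=E$.

We maintain the invariant $OPT\le Ra$, which holds initially. Consider a round, and let $a'=\max\{a,A(x)\}$. If $x=0$ or $A(x)\ge Ra$, then $a'\ge OPT$. Otherwise Lemma 1 applies with $q=E/(La')$ and gives $OPT\le(1+L)a'$. The invariant is preserved in both cases.

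Next, the first round achieves area at least the initial value of $a$. Otherwise $A(x)<a\le|F|/4\le A(1/2)$, so $x>1/2$. In this round $L\le4\ln N$, so $q=8\ln N/L\ge2$, contradicting $qx\le1$. From then on, $a$ is the best area observed.

Let $R_j$ be the value of $R$ after $j$ rounds, so $R_j=2+\ln R_{j-1}$. We show that $R_j\le\Lambda_j+\ln\Lambda_j+5$ whenever $j\ge1$ and $\Lambda_j\ge1$. For $j=1$ this follows from $2+\ln8<5$. For $j>1$ we have $\Lambda_{j-1}\ge e$, so by induction $R_{j-1}\le4\Lambda_{j-1}$ and $R_j\le\Lambda_j+4$.

Finally, if $t=\log^*N$, then $t\ge2$ and $1<\Lambda_{t-1}\le e$. Hence $R_{t-1}<9$ and $R_t<5$. $\square$

For example, at $N=10^6$ the first three values of $R_j$ are about $20.5$, $5.02$ and $3.61$.

### 3.2 Finding the shape

Fix a target depth $d\in(0,1)$. For $z\ge d$, define
$$h(z)=\frac{G(z)-G(d)}{B(z)},\qquad H_d(z)=\max_{d\le y\le z}h(y),$$
and let $H_d=0$ on $[0,d]$. This is the band of [11]. Part (a) below restates their observation that its density decreases. We include a proof that does not assume smoothness.

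LEMMA 2. *(a) $H_d$ is concave on $[d,1]$. (b) Let $0<\eta<1$. If an affordable patrol has trespass distance $y$ with $1-d\le(1-\eta)(1-y)$, then $\operatorname{cost}(H_d)\le(1-\eta)E$.*

PROOF. (a) We have $h\le1$ and $h(d)=0$. For $\tau\in[0,1]$, the set $\{h\ge\tau\}=\{(1-\tau)B-C\ge G(d)\}$ is an interval. So $h$ is nondecreasing up to a maximizer $z^*$, and $H_d(z)=h(\min\{z,z^*\})$. On $(d,z^*)$, right derivatives satisfy
$$h'=\frac{(1-h)B'-C'}{B}\ge0.$$
The numerator is nonincreasing and the denominator is nondecreasing, so $h'$ is nonincreasing.

(b) Call the patrol $\Psi$. For $z>d$, concavity and (3) give
$$G(z)-G(d)\le\frac{z-d}{z-y}\,(G(z)-G(y))\le\frac{1-d}{1-y}\,\Psi(z)B(z).$$
Since $\Psi$ is nondecreasing, $H_d\le(1-\eta)\Psi$. $\square$

We change variables so that cost becomes area under a curve. Let $w(x)=1-P(x)/P(d)$ for $x\ge d$. Its inverse $\xi$, extended by the value 1 on $[w(1),1]$, is concave and nondecreasing. Hence
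$$f=\frac{P(d)}E\,H_d\circ\xi$$
is concave and nondecreasing on $[0,1]$, and $\operatorname{cost}(H_d)=E\int_0^1f$ by (2). Algorithm 2 maintains a concave lower estimate $p$ of the unknown function $f$.

---
**Algorithm 2** Testing a target depth$(d,\eta)$

1. $p\leftarrow0$
2. **while** $s:=1-\int_0^1p$ is at least $\eta$:
3. $\quad$ split $(0,1]$ into $m\le6/\sqrt s$ intervals $J_i=(w_{i-1},w_i]$ with $\sum_i\sigma_i\le s/2$, where $\ell$ interpolates $p$ linearly between the points $w_i$, and $\sigma_i=\int_{J_i}(p-\ell)$
4. $\quad\delta\leftarrow s/(4m)$, and $g\leftarrow\ell+2(\sigma_i+\delta)/|J_i|$ on each $J_i$
5. $\quad\tilde g(w)\leftarrow\inf_{w'\ge w}g(w')$
6. $\quad$ deploy $\Phi(z)=\tilde g(w(z))\,E/P(d)$ for $z>d$, and $\Phi=0$ on $[0,d]$
7. $\quad$ observe the trespass distance $x$; **if** $x\le d$, **return** success
8. $\quad p\leftarrow$ the least concave nondecreasing majorant of $p$ that is at least $\tilde g(w(x))$ at $w(x)$
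9. **return** failure

---

LEMMA 3. *For $0<\eta<1$, Algorithm 2 deploys at most $48/\sqrt\eta$ patrols, all affordable. It succeeds if $\operatorname{cost}(H_d)\le(1-\eta)E$.*

PROOF. *Line 3 is possible.* Sas [14] proved that, for $n\ge3$, every planar convex body contains a polygon with at most $n$ vertices and at least a fraction $\frac n{2\pi}\sin\frac{2\pi}n\ge1-7/n^2$ of its area. The case $p=0$ is trivial. Otherwise apply this to the region under $p$, whose area is at most 1, with $n=\lceil4/\sqrt s\rceil$. Take the points $w_i$ to be 0, 1 and the abscissae of the vertices. The polygon lies under $\ell$, so $\sum\sigma_i\le7/n^2\le s/2$. Also $m\le n+1\le6/\sqrt s$.

*The patrols are affordable.* The function $\tilde g$ is nonnegative, nondecreasing and left-continuous. By (2), the cost is at most $E\int\tilde g\le E\int g$, and
$$\int g=\Big(1-s-\sum\sigma_i\Big)+2\sum\sigma_i+2m\delta\le1.$$

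*Each update makes progress.* Let $p^+$ be the updated estimate, and let $\tau>0$. By the definition of $\tilde g$ and the monotonicity of $p^+$, some point $w'$, in some $J_i$, has $p^+(w')\ge g(w')-\tau$. On $J_i$, the function $p^+-\ell$ is concave and nonnegative. Its integral there is therefore at least $|J_i|/2$ times its value at $w'$, and so at least $\sigma_i+\delta-\tau$. Letting $\tau\to0$ gives
$$\int(p^+-p)\ge\delta\ge s^{3/2}/24.$$
By convexity, $s^{-1/2}$ grows by at least $1/48$ between consecutive rounds. It starts at 1 and is at most $\eta^{-1/2}$ in every round, which gives the bound.

*The test succeeds when it should.* If $x>d$, then $U(x)>U(d)=G(d)$, which says $h(x)>\Phi(x)$. Thus $f(w(x))>\tilde g(w(x))$, and the update preserves $p\le f$. If $\int f\le1-\eta$, the loop condition never fails, so the algorithm ends in success. $\square$

THEOREM 2. *For every convex forest and $0<\epsilon<1$, there is a deterministic $(1-\epsilon)$-approximation with $\log^*N+O(\epsilon^{-1/2})$ rounds. The implied constant is absolute.*

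PROOF. Let $r^*$ be the supremum of the achievable pristine radii. Run Algorithm 1 for $\log^*N$ rounds, and let $r_1$ be the best radius seen. By (1) and Theorem 1, $r^*\le r_2:=\min\{1,5r_1\}$.

While $\Delta:=r_2-r_1$ exceeds $\epsilon r_2/2$, put $r=r_1+\Delta/2$ and run Algorithm 2 with $d=1-r$ and $\eta=\Delta/(4r_2)$. On success, set $r_1\leftarrow r$. On failure, Lemmas 2 and 3 show that every achievable radius $\rho$ satisfies $r>(1-\eta)\rho$. Hence $\rho<r+\Delta/4$, and we set $r_2\leftarrow r+\Delta/4$.

Each test multiplies $\Delta$ by at most $3/4$ and takes at most $96\sqrt{r_2/\Delta}$ rounds. Since $r_2$ changes by at most a factor 5 overall, these bounds sum geometrically to $O(\epsilon^{-1/2})$. At the end, some deployed patrol has radius at least $r_1\ge(1-\epsilon/2)r^*$. By (1), its pristine area is at least $(1-\epsilon)OPT$. $\square$

## 4. LOWER BOUNDS

### 4.1 The scale cannot be found faster

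Let $2/N\le\gamma\le1/4$ and $\theta=1-2\gamma$. Call an instance *$\gamma$-flat* if $C=0$, $B(1)=1$, $B$ is linear on $[0,1/2]$, and $B$ has slope at most $\gamma$ on $[1/2,1]$. Any nonincreasing choice of slopes in $[0,\gamma]$ on $[1/2,1]$ defines such an instance. Because we fix $B(1)$, changing the outer slopes leaves the inner values of $B$ unchanged.

LEMMA 4. *In a $\gamma$-flat instance:*

*(a) If $v\le|F|/4$ and $B$ has slope at most $E/v$ on $[1/2,1]$, then $OPT\ge\theta v$.*

*(b) If an affordable $\Phi$ has trespass distance $x$, then $\Phi(z)-\Phi(x)\ge\theta(B(z)-B(x))$ for all $z\ge x$.*

PROOF. (a) Choose $d\ge1/2$ with $A(d)=\theta v$, and use density $E/(\theta v)$ on $[d,1]$. This costs $E$. Since $B\ge\theta$ there, $\Phi(z)B(z)\ge(E/v)(z-d)\ge B(z)-B(d)$ for $z>d$. So the extractor does not pass $d$.

(b) We have $P(1/2)\ge2A(1/2)\ge|F|/2$, so $\Phi(1/2)\le E/P(1/2)\le\gamma$. Hence
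$$1-\Phi(x)\ge U(x)\ge U(1/2)\ge(1-\gamma)^2\ge\theta.$$
The inequality $U(z)\le U(x)$ rearranges to $(\Phi(z)-\Phi(x))B(z)\ge(1-\Phi(x))(B(z)-B(x))$. Now use $B(z)\le1$. $\square$

The next lemma says that one budget cannot serve many slopes at once.

LEMMA 5. *Fix an affordable $\Phi$ and a depth $X$. For $\beta>0$, let $y(\beta)$ be the least $x\in[0,X]$ such that $\Phi(z)-\Phi(x)\ge\beta(z-x)$ for all $z\in[x,X]$. Let $D(\beta)=A(y(\beta))-A(X)$. Then $\int_0^\infty D(\beta)\,d\beta\le E$.*

PROOF. The point $y(\beta)$ exists, being the least minimizer of the lower semicontinuous function $\Phi(x)-\beta x$ on $[0,X]$. It is nondecreasing in $\beta$.

Take $0=\beta_0<\beta_1<\dots<\beta_n$, and put $y_i=y(\beta_i)$ and $y_{n+1}=X$. Chaining the defining inequalities shows that $\Phi$ dominates the patrol with density $\beta_i$ on each $[y_i,y_{i+1}]$. Therefore
$$E\ge\sum_{i=1}^n\beta_i\big(A(y_i)-A(y_{i+1})\big)=\sum_{i=1}^n(\beta_i-\beta_{i-1})D(\beta_i).$$
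Since $D$ is nonincreasing, the supremum of these sums is its integral. $\square$

The hard instance consists of $t$ nested zones with random slopes, numbered from the inside out. The $j$th patrol will almost certainly fail to stop the extractor before zone $j$. His stopping point then says nothing about the slopes outside that zone, so the leader learns at most one zone per round.

THEOREM 3. *For every convex forest and $t\ge1$ with $\Lambda:=\Lambda_t\ge10^4$, no randomized $t$-round strategy has approximation ratio greater than $1/(\Lambda-5\ln\Lambda)$. This holds even if $C=0$ and $B$ is piecewise linear.*

PROOF. By Yao's principle [17], it suffices to give a distribution over instances on which every deterministic strategy has expected ratio at most this value.

*The distribution.* Let $Q_j=\Lambda_j/\Lambda_{j+1}^2$ for $0\le j<t$, and let $Q_t=\Lambda^2$. For $1\le j\le t$, put $L_j=\ln(Q_{j-1}/(2Q_j))$. Since $\ln Q_{j-1}=\Lambda_j-2\ln\Lambda_j$ and $Q_j\le\Lambda_j^2$,
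$$L_j\ge\Lambda_j-4\ln\Lambda_j-1\ge0.99\Lambda_j.\tag{4}$$
Start with $a_0=E$ and $v_0=Q_0E\le|F|/4$. For $j=1,\dots,t$, draw $v_j$ from $[2Q_ja_{j-1},\,v_{j-1}]$ with probability density $1/(L_jv)$, and set $a_j=v_j/Q_j$. Then
$$2a_{j-1}\le a_j\le v_j\le v_{j-1}.$$
Define $X_j\ge1/2$ by $A(X_j)=a_j$. Give $B$ slope

- $0$ on $[X_0,1]$,
- $E/v_j$ on $[X_j,X_{j-1}]$, for $1\le j<t$,
- $E/v_t$ on $[1/2,X_{t-1}]$.

Since $v_t\ge\Lambda^2E$, this defines a $\gamma$-flat instance with $\gamma=1/\Lambda^2$. Lemma 4(a) gives $OPT\ge\theta v_t$. For $j<t$, both $X_j$ and the restriction of $B$ to $[X_j,1]$ depend only on $v_1,\dots,v_j$.

*A simulated run.* Fix a deterministic strategy. We may assume that it chooses an affordable patrol after every sequence of observations. Generate patrols $\Phi_1,\dots,\Phi_t$ by answering each $\Phi_j$, for $j<t$, with the least maximizer of $(1-\Phi_j)B$ on $[X_j,1]$. Then $\Phi_j$ depends only on $v_1,\dots,v_{j-1}$.

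Let $A_j=A(d(\Phi_j))$ be the true pristine area of $\Phi_j$. If $A_j\le a_j$, then $d(\Phi_j)\ge X_j$ and the simulated answer is correct. So the simulated and true runs coincide whenever $A_j\le a_j$ for all $j<t$.

*One round.* Let $Z_j=\max\{0,A_j-a_{j-1}\}/v_j$. Condition on $v_1,\dots,v_{j-1}$, and let $D$ be the function of Lemma 5 for $\Phi_j$ and $X_{j-1}$. On $[0,X_{j-1}]$, the slope of $B$ is at least $E/v_j$, whatever the later draws are. So Lemma 4(b) gives $d(\Phi_j)\ge y(\theta E/v_j)$, and hence $Z_j\le D(\theta E/v_j)/v_j$. Substituting $\beta=\theta E/v$,
$$\mathbb E[Z_j\mid v_1,\dots,v_{j-1}]\le\frac1{L_j}\int_0^\infty D\Big(\frac{\theta E}v\Big)\frac{dv}{v^2}=\frac1{\theta EL_j}\int_0^\infty D(\beta)\,d\beta\le\frac1{\theta L_j}.\tag{5}$$

*All rounds.* For $j<t$, the event $A_j>a_j$ implies $Z_j>a_j/(2v_j)=1/(2Q_j)$. By Markov's inequality, (4) and (5), its probability is at most $2Q_j/(\theta L_j)\le3/\Lambda_{j+1}^2$. Since $\Lambda_j\ge2\Lambda_{j+1}$, these probabilities sum to at most $4/\Lambda^2$.

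If none of these events occurs, the best area in the true run is at most
$$a_{t-1}+v_tZ_t\le v_t\Big(\frac1{2\Lambda^2}+Z_t\Big).$$
The ratio never exceeds 1, so its expectation is at most
$$\frac4{\Lambda^2}+\frac1{2\theta\Lambda^2}+\frac1{\theta^2L_t}\ \le\ \frac5{\Lambda^2}+\frac1{\Lambda-4\ln\Lambda-1}\ \le\ \frac1{\Lambda-5\ln\Lambda}.$$
The last step uses $\ln\Lambda-1\ge5$. $\square$

If $1\le t\le\log^*N-4$, then $\Lambda_t>e^{e^e}>3\cdot10^6$, so the ratio is below $10^{-6}$. With Theorem 1, this locates the number of rounds needed for ratio $1/5$ between $\log^*N-3$ and $\log^*N$.

Although the best ring is a good patrol, rings make much slower experiments.

PROPOSITION 1. *Let $N\ge16$. If a deterministic $t$-round $\alpha$-approximation, with $\alpha>0$, uses only patrols consisting of at most $k$ rings, then $(k+1)^t\ge\ln(N/16)/\ln(5/\alpha)$.*

PROOF. For $4E\le v\le|F|/4$, consider the $\frac14$-flat instance with slope $E/v$ on $[1/2,1]$. Lemma 4(a) gives $OPT\ge v/2$. Lemma 4(b) shows that an affordable patrol with trespass distance $x$ costs at least $EA(x)/(2v)$, so $OPT\le2v$. The strategy must therefore achieve an area in $[\alpha v/2,2v]$. These intervals are disjoint for $v=4E(5/\alpha)^i$, $i=0,1,\dots$, and at least $\ln(N/16)/\ln(5/\alpha)$ such values are in range.

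On these instances $B$ is strictly increasing, so the extractor stops at a ring or at depth 1. The strategy's decision tree thus branches at most $k+1$ ways, and contains fewer than $(k+1)^t$ rings in all. Each positive area it achieves is the area inside one of those rings. $\square$

### 4.2 The shape cannot be found faster

With known payoffs, the binary search of [11] takes $O(\log1/\epsilon)$ iterations. With unknown payoffs, the number of rounds must be polynomial in $1/\epsilon$.

THEOREM 4. *For the circular forest and every $N\ge3$, no randomized $t$-round strategy has approximation ratio greater than $1-1/(23040\,t^2)$.*

PROOF. Here $E\le\pi/3$. Let $C=0$, let $B(x)=1-E(1-x)^2$ on $[1/4,1]$, and let $B$ be linear on $[0,1/4]$. This is concave because $E\le16/15$. Also $B\ge0.4$ on $[1/4,1]$ and $B\ge0.7$ on $[1/2,1]$.

Cut $[1/2,1]$ into $n=4t$ equal intervals. For a set $S$ of these intervals, obtain $B_S$ by replacing $B$ with its chord on each member of $S$. Each replacement preserves concavity and lowers $\int B$ by $E/(48n^3)$.

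*Chords raise the optimum.* By (2), the band that stops this extractor by depth $d$ costs
$$K_S(d)=2\pi\int_d^1\Big(1-\frac{B_S(d)}{B_S(z)}\Big)dz.$$
By (3), no patrol with trespass distance $d$ is cheaper. Since $K_S$ is continuous and strictly decreasing, the optimum is $OPT_S=\pi(1-d_S)^2$, where $K_S(d_S)=E$. We have $d_S\in(1/4,1/2)$, because
$$K_S(\tfrac12)\le\frac{2\pi}{0.7}\cdot\frac E{12}<E<2\pi\Big(\frac{9E}{32}-\frac E{48}\Big)\le K_S(\tfrac14).$$
For $T\subseteq S$ and $d\in(1/4,1/2)$,
$$K_T(d)-K_S(d)=2\pi B(d)\int_d^1\Big(\frac1{B_S}-\frac1{B_T}\Big)\ge\frac{0.8\pi E\,|S\setminus T|}{48n^3},$$
while $|K_S'(d)|=2\pi B'(d)\int_d^1dz/B_S(z)\le6\pi E$. Hence $d_T-d_S\ge|S\setminus T|/(360n^3)$, and
$$\frac{OPT_T}{OPT_S}\le1-\frac{|S\setminus T|}{360n^3}.\tag{6}$$

*Few chords are discovered.* Choose $S$ uniformly at random, and fix a deterministic strategy. We reveal $S$ gradually. Let $T$ be the set of intervals revealed so far to lie in $S$.

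Given a patrol, compute its trespass distance $x$ for $B_T$. If $x$ is interior to an unrevealed interval, reveal that interval. If the interval lies in $S$, add it to $T$ and recompute $x$. In every other case, answer $x$.

When we answer, $B_S(x)=B_T(x)$. Lowering the benefit elsewhere cannot make another depth more attractive (use the capture probability truncated at 1). So $x$ is the trespass distance for every $B_{T'}$ with $T\subseteq T'\subseteq S$. In particular, all answers are correct both for $B_S$ and for the final $B_T$. The strategy's best area is therefore at most $OPT_T$.

Each revelation ends the round with probability $1/2$, so each round adds at most one interval to $T$ in expectation. Thus $\mathbb E|S\setminus T|\ge n/2-t=t$. Taking expectations in (6) and applying Yao's principle finishes the proof. $\square$

By Theorems 2, 3 and 4, for circular forests and $0<\epsilon\le1/2$, the number of rounds needed for ratio $1-\epsilon$ is $\Theta(\log^*N+\epsilon^{-1/2})$, with or without randomization.

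### 4.3 Extensions

**Several extractor types.** Suppose there are finitely many types, and the leader observes only the deepest trespass, which determines the pristine area. Lemma 1 applies to the type that goes deepest. So Theorem 1 holds unchanged, and Theorem 3 remains a matching bound.

**Exponential detection.** Cartee and Vladimirsky [5] use the capture probability $1-e^{-\Phi}$. Theorems 1 and 3 hold in that model too. Inequality (3) survives because $1-e^{-\Psi}\le\Psi$. In Lemma 1, left derivatives at $x$ satisfy $B'-qB\ge e^{\Phi}C'\ge C'$, which is the same starting point. Lemma 4 follows because a flat extractor now maximizes $\ln B-\Phi$, where $(\ln B)'\ge B'$ everywhere and $(\ln B)'\le B'/\theta$ on $[1/2,1]$.

## 5. CONCLUSION

A leader who does not know the extractor's payoffs loses a factor of about $\ln N$ in pristine area. Each further round replaces a large loss by its logarithm, and no strategy with symmetric patrols does better. The patrols that achieve this grow denser toward the center, whereas the optimal band grows sparser.

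Theorem 3 is an asymptotic statement, since its hypothesis requires very large $N$. The guarantees of Section 3 apply for all $N\ge3$. We have not treated noisy observations, extractors who try to mislead the leader, or asymmetric patrols. The last case may behave differently, since a leader could run separate experiments in separate sectors.
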